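\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}_Q}
\newcommand{\cP}{\mathcal{P}^{\star}}
\DeclareMathOperator{\sm}{sm}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}
\title{A short proof of the excess-risk bounds for deep transfer classification under general conditional shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lang and Liu (2025) classify unlabelled target data by combining a sparse ReLU network, fitted to labelled source data, with a pseudo maximum likelihood estimate of the target class proportions. They bound the excess risk by a multiple of $\gamma_{n_P}\log^2n_P+n_Q^{-1/2}$, where $\gamma_{n_P}$ is the nonparametric rate in the intrinsic dimension. We give a short, self-contained proof under their assumptions: general conditional shift, composite H\"older log-odds, a bounded density ratio, suitably sized networks and a positive identifiability constant $c_\lambda$. The transfer step is one deterministic inequality, and the network approximation is proved directly. We also prove a lower bound that matches up to the logarithmic factor on the distributions whose $c_\lambda$ exceeds a small constant. It requires independent samples, their dimension condition, and a mild condition on the shift function that label shift satisfies. The same construction shows that the minimax risk is at least $1/2$ if $c_\lambda$ is not bounded away from zero.
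\end{abstract}

\section{Introduction}

When class proportions differ between two populations, a classifier learned in the first must be reweighted before it is used in the second. If the second population supplies no labels, the new proportions are themselves estimated with the help of the fitted classifier. A risk bound then has to follow a nonparametric error through a second estimation step. \citet{LL} obtained such a bound for deep neural networks (DNNs). This paper derives it by elementary means.

\subsection{Problem statement}

Let $P$ and $Q$ be the source and target laws of a feature vector $X\in[0,1]^d$ and a label $Y\in[k]=\{1,\dots,k\}$, where $k\ge2$. The data are
\[
(X^P_1,Y^P_1),\dots,(X^P_n,Y^P_n)\overset{\rm iid}{\sim}P,\qquad X^Q_1,\dots,X^Q_m\overset{\rm iid}{\sim}Q_X .
\]
We write $n,m$ for the sample sizes $n_P,n_Q$. The two samples may be dependent unless we say otherwise.

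\begin{assumption}[General conditional shift, GCS]\label{gcs}
For a measurable $h\ge0$ and every $l\in[k]$, $Q(dx\mid Y=l)=h(x)\,P(dx\mid Y=l)$.
\end{assumption}

Label shift is the case $h\equiv1$. A classifier $f$ is judged by its excess risk
\[
\cE(f)=Q\{Y\ne f(X)\}-\inf_{f'}Q\{Y\ne f'(X)\}.
\]

\subsection{Our contributions}

\begin{enumerate}
\item We prove the main risk bound of \citet[Theorem 3]{LL} and their two estimation bounds. The estimators, the rates and the parameters on which the constants depend are unchanged. The transfer step uses only the first-order condition for the pseudo-likelihood and the identity $1/x-1/y=(y-x)/(xy)$. It needs no consistency argument, no expansion of the score and no separate treatment of the boundary of the simplex. For independent samples, it also removes their condition linking the network size to $n_Q$.

\item We use no outside result on networks or empirical processes. The probabilistic inputs are the inequalities of Hoeffding, Bernstein and Pinsker. The approximating network has bounded depth and performs a bounded number of multiplications.

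\item One finitely supported family gives both terms of the minimax lower bound, under the conditions of Theorem~\ref{lower} below. Here the original statements need two qualifications. The minimax rate holds only when the identifiability constant $c_\lambda$ is bounded away from zero. Also, the lower bound fails for some fixed shift functions $h$, so we impose a mild condition on $h$ that covers $h\equiv1$. We prove both failures.
\end{enumerate}

\subsection{Related works}

The setting, the classifier and the rates are those of \citet{LL}. Their proofs are in a separate supplement that we have not seen. Our comparisons are therefore with their statements and with the published treatments of each step.

The likelihood estimator of class proportions was popularized by \citet{Saerens}. \citet{Tasche} discusses its validity under invariant density ratios, which is essentially GCS. The analysis closest to ours is that of \citet[Theorem 3]{Garg} under label shift. For a fixed predictor, they pass through the population maximizer of the misspecified likelihood and bound two errors in terms of Hessians at two points. Proposition~\ref{transfer} has the same two sources of error, but compares the estimator with the truth in one step, for every realization of the data. \citet{Maity} found the two-term minimax rate for binary label shift with H\"older densities.

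Composite classes, the sparse network model and its entropy bound come from \citet{SH}. Related results for the logistic loss are in \citet{Bos}, \citet{Zhang} and \citet{Yara}. The devices in our approximation lemma are known: sawtooth squaring \citep{Y17}, its wide, fixed-depth form \citep{PV,Lu}, spike functions \citep{Y18}, and the removal of large weights by rescaling \citep{Elb,Nagler}. We combine them so that the sum over grid points is taken before any multiplication. \citet{Nagler} proves sharper approximation bounds for fully connected networks by a longer construction.

Applying Bernstein's inequality on a finite net goes back at least to \citet{Barron}, and the plug-in comparison of risks is classical \citep{DGL}. The lower bound uses Assouad's method, as in \citet{AT}, and Schmidt-Hieber's way of placing bumps in a composite class.

\subsection{Organization}

Section~\ref{setting} describes the model and Section~\ref{method} recalls the classifier. Section~\ref{results} states the results, and Section~\ref{discussion} comments on them. Complete proofs follow in the supplementary material.

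\section{Identifiability and nonparametric classification}\label{setting}

\subsection{Notation}

Let $\pi_P$ and $\pi=\pi_Q$ be the vectors of class probabilities, assumed positive. Let $\eta_P(x)$ and $\eta_Q(x)$ be their conditional versions given $X=x$. These vectors keep all $k$ coordinates. The norm $\|\cdot\|$ is Euclidean (Frobenius for matrices), and $\|\cdot\|_\infty$ is the supremum over entries and arguments. We write $PF$ and $QF$ for expectations, $P_nF$ and $Q_mF$ for sample averages, and $d_P^2(F,G)=P\|F-G\|^2$. The softmax map is $\sm(z)_l=e^{z_l}/\sum_je^{z_j}$, and $\sigma(z)=z\vee0$.

\subsection{Identifiability}

Put $r_l=\eta_{P,l}/\pi_{P,l}$, the density of $P(dx\mid Y=l)$ with respect to $P_X$. GCS says that $Q(dx,l)=\pi_l\,h(x)r_l(x)P_X(dx)$ and $P(hr_l)=1$. Hence
\begin{equation}\label{basic}
\frac{dQ_X}{dP_X}=h\,\pi^\top r,\qquad \eta_{Q,l}=\frac{\pi_lr_l}{\pi^\top r},\qquad Q\Big[\frac{r}{\pi^\top r}\Big]=\one .
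\end{equation}
Define
\[
c_\lambda=\min\Big\{Q\Big[\Big(\frac{u^\top r}{\one^\top r}\Big)^2\Big]:\ \one^\top u=0,\ \sum_{l<k}u_l^2=1\Big\}\le1 .
\]
This is the smallest eigenvalue of the matrix $\boldsymbol\chi$ of \citet{LL}, whose $\exp(\xi^0_l)$ is our $r_l/r_k$. Since $\one^\top r\ge\pi_P^\top r=1$,
\begin{equation}\label{curv}
Q[(u^\top r)^2]\ge c_\lambda\|u\|^2/k\qquad\text{whenever }\one^\top u=0 .
\end{equation}
Their constants depend on $c_\lambda$, and its positivity is implicit in their theorems. If $c_\lambda=0$, a small multiple of the minimizing $u$ can be added to $\pi$ without changing $Q_X$, so $\pi$ is not identifiable. Positivity is automatic when $h>0$ and the source class-conditional laws are linearly independent.

\subsection{Nonparametric setting for classification}

The $\theta$-H\"older norm of a function on a cube is
\[
\sum_{|\alpha|<\theta}\|\partial^\alpha f\|_\infty+\sum_{|\alpha|=\lceil\theta\rceil-1}\ \sup_{x\ne y}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|}{\|x-y\|_\infty^{\theta-|\alpha|}} .
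\]
Fix $M\ge1$. The class $\mathcal G=\mathcal G(q,\theta,\mathbf k,\tilde{\mathbf k},M)$ consists of the compositions $g_q\circ\dots\circ g_0$ of maps $g_i:[a_i,b_i]^{k_i}\to[a_{i+1},b_{i+1}]^{k_{i+1}}$. The first domain is $[0,1]^d$, $k_{q+1}=1$, and $|a_i|,|b_i|\le M$. Each component of $g_i$ depends on at most $\tilde k_i\le k_i$ variables and has $\theta_i$-H\"older norm at most $M$. Set
\[
\tilde\theta_i=\theta_i\prod_{j>i}(\theta_j\wedge1),\qquad \gamma=\gamma_n=\max_{0\le i\le q}n^{-\tilde\theta_i/(2\tilde\theta_i+\tilde k_i)},
\]
and let $i^\star$ minimize $\tilde\theta_i/(2\tilde\theta_i+\tilde k_i)$.

\begin{assumption}\label{model}
(i) Assumption~\ref{gcs} holds. (ii) $\eta_P=\sm(\phi)$ with $\phi_1,\dots,\phi_{k-1}\in\mathcal G$ and $\phi_k=0$. (iii) $dQ_X/dP_X\le\tilde c$, where $\tilde c>1$. (iv) The class-conditional laws are nondegenerate, and those of the source are linearly independent.
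\end{assumption}

For given $h$, $\mathcal G$ and $\tilde c$, let $\cP$ be the set of pairs $(P,Q)$ satisfying Assumption~\ref{model}. Let $\cP_c$ be its subset on which $c_\lambda\ge c$. The auxiliary class of shift functions in \citet{LL} can be taken to be $\{1,h\}$, and we omit it.

\section{Classification with deep transfer learning}\label{method}

Let $\mathcal F=\mathcal F(K,s,\mathbf p,D)$ be the set of real functions
\[
x\mapsto W_K\,\sigma\big(W_{K-1}\cdots\sigma(W_0x+\mu_0)\cdots+\mu_{K-1}\big)
\]
on $[0,1]^d$ with hidden widths $p_1,\dots,p_K$, at most $s$ nonzero parameters, all parameters in $[-1,1]$, and supremum norm at most a fixed $D$. An element $g$ of $\mathcal F^{k-1}$ is always extended by $g_k=0$. The procedure of \citet{LL} has three steps:
\begin{align}
\hat\phi&\in\argmax_{g\in\mathcal F^{k-1}}P_n\log\sm(g(X))_Y,\qquad \hat\eta_P=\sm(\hat\phi),\qquad \hat r_l=\hat\eta_{P,l}/\hat\pi_{P,l},\notag\\
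\hat\pi&\in\argmax_{v\ge0,\ \one^\top v=1}Q_m\log(v^\top\hat r),\label{pmle}\\
\hat f(x)&\in\argmax_{l\in[k]}\hat\pi_l\hat r_l(x).\label{plug}
\end{align}
Here $\hat\pi_P$ lists the label frequencies in the source sample. If one of them vanishes, $\hat\pi$ is any probability vector and $\hat f$ any classifier. Any measurable choice of maximizers is allowed. Their pseudo-likelihood uses $\hat r/\hat r_k$ in place of $\hat r$, which has the same maximizers.

\section{Asymptotics}\label{results}

\subsection{Concentration bounds for $\hat\eta_P$ and $\hat\pi$}

The following are Assumptions 4 and 5 of \citet{LL}.

\begin{assumption}\label{net}
(i) $D\ge M$. (ii) $\sum_{i=0}^q\log_2(4\tilde k_i\vee4\theta_i)\log_2n\le K\lesssim\log n$. (iii) $n\gamma^2\lesssim\min_{i\in[K]}p_i\le\max_{i\in[K]}p_i\le n$. (iv) $s\asymp n\gamma^2\log n$.
\end{assumption}

\begin{assumption}\label{sparse}
$s=o(m\gamma+\sqrt m\log^{-3}n)$ as $n,m\to\infty$.
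\end{assumption}

Below, ``large'' refers to a threshold that may depend on $\mathcal G$, $k$ and the sequence of architectures. It does not depend on $\varepsilon$ or on $(P,Q)$.

\begin{theorem}\label{source}
Let Assumptions \ref{model}(ii) and \ref{net} hold. For large $n$ and every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,
\[
d_P(\hat\eta_P,\eta_P)\le d_P(\hat\phi,\phi)\le\zeta_1\sqrt{\log(3/\varepsilon)}\;\gamma\log^2n ,
\]
where $\zeta_1$ depends only on $D$ and $k$.
\end{theorem}

\begin{theorem}\label{proportions}
Let Assumptions \ref{model} and \ref{net} hold, with $c_\lambda>0$. Suppose that Assumption~\ref{sparse} holds or that the two samples are independent. For large $n,m$ and every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,
\[
\|\hat\pi-\pi\|\le\frac{\zeta_2}{c_\lambda}\sqrt{\log(\zeta_3/\varepsilon)}\,\big(\gamma\log^2n+m^{-1/2}\big),
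\]
where $\zeta_2,\zeta_3$ depend only on $\tilde c$, $D$ and $k$. For independent samples, every $m\ge1$ is allowed.
\end{theorem}

\subsection{Minimax optimality of the classifier}

\begin{theorem}[Main bound]\label{main}
Under the conditions of Theorem~\ref{proportions}, and for the same $n$, $m$ and $\varepsilon$, with probability at least $1-\varepsilon$,
\[
\cE(\hat f)\le\frac{\zeta_4}{c_\lambda}\sqrt{\log(\zeta_3/\varepsilon)}\,\big(\gamma\log^2n+m^{-1/2}\big),
\]
where $\zeta_4$ depends only on $\tilde c$, $D$ and $k$.
\end{theorem}

For a set $\mathcal C$ of pairs, let $R(\mathcal C)=\inf_{\tilde f}\sup_{\mathcal C}\E\,\cE(\tilde f)$. The infimum is over all classifiers built from the data.

\begin{assumption}\label{shift}
The sets $\{h\le1\}$ and $\{1\le h<\tilde c\}$ have positive Lebesgue measure.
\end{assumption}

\begin{theorem}\label{lower}
Suppose that the samples are independent, that $\tilde k_{i^\star}\le\min\{k_0,\dots,k_{i^\star-1}\}$, and that Assumption~\ref{shift} holds. There are $c_0,\zeta_5>0$ such that, for all $n,m\ge1$,
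\[
\text{(a)}\quad R(\cP_{c_0})\ge\zeta_5(\gamma+m^{-1/2}),\qquad\qquad\text{(b)}\quad R(\cP)\ge1/2 .
\]
\end{theorem}

Since $\gamma+m^{-1/2}\le2$, part (b) gives the inequality of \citet[Theorem 4]{LL} with the absolute constant $1/4$. It also shows that their Corollary 1 cannot hold uniformly over $\cP$. Integrating the tail bound of Theorem~\ref{main} and using part (a) gives the corrected statement.

\begin{coro}
Let Assumption~\ref{net} and the conditions of Theorem~\ref{lower} hold, and fix $0<c\le c_0$. For large $n$ and all $m$,
\[
\gamma+m^{-1/2}\ \lesssim\ R(\cP_c)\ \le\ \sup_{\cP_c}\E\,\cE(\hat f)\ \lesssim\ \gamma\log^2n+m^{-1/2}.
\]
\end{coro}

\begin{remark}
Assumption~\ref{shift} does not appear in \citet{LL}. It holds for $h\equiv1$, so it is no restriction if the supremum also runs over $h$. It also holds if some pair in $\cP$ has a Lebesgue density and $h$ is continuous or everywhere below $\tilde c$. Indeed, $Ph=1$ then gives positive measure to $\{h\le1\}$ and $\{h\ge1\}$, and a continuous $h$ that reaches $\tilde c$ lies in $(1,\tilde c)$ on a nonempty open set. Section~\ref{example} shows that the assumption cannot simply be dropped.
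\end{remark}

\section{Discussion}\label{discussion}

The upper bound uses GCS only through \eqref{basic}, and it uses the network class only through one approximant and one finite net. Proposition~\ref{transfer} applies unchanged to any estimator of $r$ that is bounded above and away from zero. The proof of Theorem~\ref{source} produces the factor $\log^{3/2}n$. The remaining half power absorbs the constants that depend on $\mathcal G$ and on the architecture. We do not address whether this classifier attains the rate without a logarithm.

\section*{Supplementary material: proofs}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

We use three textbook facts \citep{BLM,Tsybakov}. Let $\bar Z$ be the mean of $N$ independent copies of $Z$, and let $t>0$. Each of the first two bounds holds with probability at least $1-2e^{-t}$.
\begin{itemize}
\item \emph{Hoeffding:} $|\bar Z-\E Z|\le B\sqrt{t/(2N)}$ if $Z$ lies in an interval of length $B$.
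\item \emph{Bernstein:} $|\bar Z-\E Z|\le\sqrt{2t\,\E Z^2/N}+2Bt/N$ if $|Z|\le B$.
\item \emph{Pinsker:} $2\,\mathrm{TV}^2(\nu^{\otimes N},\nu'^{\otimes N})\le N\,\mathrm{KL}(\nu,\nu')\le N\int(d\nu/d\nu'-1)^2\,d\nu'$ for probability measures $\nu\ll\nu'$.
\end{itemize}

\subsection{The transfer step}

\begin{prop}\label{transfer}
Assume GCS, and let $r$ and an arbitrary measurable $\hat r$ take values in $[1/B,B]^k$. Define $\hat\pi$ and $\hat f$ by \eqref{pmle} and \eqref{plug}. For every target sample,
\begin{align}
c_\lambda\|\hat\pi-\pi\|&\le C\Big\{Q_m\|\hat r-r\|+\Big\|(Q_m-Q)\frac{r}{\pi^\top r}\Big\|+\big\|(Q_m-Q)rr^\top\big\|\Big\},\label{T1}\\
\cE(\hat f)&\le C\big\{\|\hat\pi-\pi\|+Q\|\hat r-r\|\big\},\label{T2}
\end{align}
where $C$ depends only on $B$ and $k$.
\end{prop}

\begin{proof}
Put $u=\hat\pi-\pi$. Moving from $\hat\pi$ towards $\pi$ cannot increase the objective in \eqref{pmle}, so $0\le Q_m[u^\top\hat r/\hat\pi^\top\hat r]$. Add this inequality to the sample average of the identity
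\[
\frac{(u^\top r)^2}{(\pi^\top r)(\hat\pi^\top r)}=\frac{u^\top r}{\pi^\top r}-\frac{u^\top r}{\hat\pi^\top r}.
\]
By \eqref{basic}, $Q[u^\top r/\pi^\top r]=u^\top\one=0$. Therefore
\[
B^{-2}Q_m[(u^\top r)^2]\le u^\top(Q_m-Q)\frac{r}{\pi^\top r}+u^\top Q_m\Big[\frac{\hat r}{\hat\pi^\top\hat r}-\frac{r}{\hat\pi^\top r}\Big].
\]
On $[1/B,B]^k$ the map $z\mapsto z/v^\top z$ is Lipschitz, uniformly over probability vectors $v$. So the last term is at most $C\|u\|\,Q_m\|\hat r-r\|$. By \eqref{curv} and $\|u\|\le\sqrt2$,
\[
Q_m[(u^\top r)^2]\ge c_\lambda\|u\|^2/k-\sqrt2\,\|u\|\,\|(Q_m-Q)rr^\top\|.
\]
If $u\neq0$, dividing by $\|u\|$ gives \eqref{T1}. For \eqref{T2}, integrate the following pointwise consequence of \eqref{basic} and \eqref{plug}:
\[
\max_l\eta_{Q,l}-\eta_{Q,\hat f}\le2B\max_l|\pi_lr_l-\hat\pi_l\hat r_l|\le2B\big(B\|u\|+\|\hat r-r\|\big).\qedhere
\]
\end{proof}

\subsection{The network class}

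Assumption~\ref{net} holds in this subsection and $n$ is large. Constants in $O(\cdot)$ depend only on $\mathcal G$, $k$ and the constants of that assumption.

\begin{lemma}\label{approx}
Every $f\in\mathcal G$ lies within $O(\gamma)$ of $\mathcal F$ in the supremum norm.
\end{lemma}

\begin{proof}
Let $N\ge2$ be an integer. Call a map between spaces of bounded dimension \emph{simple} if it is computed by a ReLU network with $O(1)$ layers, $O(N)$ units and $O(N)$ nonzero parameters, each of size at most $N^{O(1)}$. Until $N$ is chosen, all constants depend only on $\mathcal G$. Boundedly many simple maps can be composed or run in parallel, by passing values on as $z=\sigma(z)-\sigma(-z)$. Maxima and minima are computed exactly, since $x\vee y=x+\sigma(y-x)$.

\emph{Polynomials.} Let $w(x)=x(1-x)$ on $[0,1]$. Let $I$ be its piecewise linear interpolant at the points $j/N$, and let $\Lambda(x)=\operatorname{dist}(Nx,\mathbb Z)$. Both $I$ and $\Lambda$ are simple. On $[j/N,(j+1)/N]$ we have $w(x)-I(x)=N^{-2}w(Nx-j)$. Since $w(x)=w(1-x)$, this means
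\[
w=I+N^{-2}\,w\circ\Lambda .
\]
Iterating a fixed number $A$ of times approximates $w$ within $N^{-2A}$ by a simple map. By rescaling and $4xy=(x+y)^2-(x-y)^2$, any fixed polynomial on a fixed bounded box is within $O(N^{-2A})$ of a simple map.

\emph{H\"older functions.} Let $F$ have $\theta$-H\"older norm at most $M$ on a cube in $[-M,M]^\kappa$, and put $L=N^{1/\kappa}$. For $v\in\mathbb Z^\kappa$ define
\[
\psi_v(x)=\sigma\Big(1-\max_i\sigma(Lx_i-v_i)-\max_i\sigma(v_i-Lx_i)\Big).
\]
This is the length of $\{y\in[0,1):Lx+y\one\in v+[0,1)^\kappa\}$, so $\sum_v\psi_v=1$. Also, $\psi_v(x)>0$ forces $\|Lx-v\|_\infty<1$. Keep the $O(N)$ indices $v$ for which $\psi_v$ is positive at some point of the cube. Let $T_v(x)=\sum_{|\alpha|<\theta}c_{v\alpha}x^\alpha$ be the Taylor polynomial of $F$ at such a point. Then $c_{v\alpha}=O(1)$, and $|F-T_v|=O(L^{-\theta})$ wherever $\psi_v>0$ in the cube. Hence
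\[
F(x)=\sum_{|\alpha|<\theta}x^\alpha\Big(\sum_vc_{v\alpha}\psi_v(x)\Big)+O(N^{-\theta/\kappa}).
\]
The inner sums are bounded and simple. The outer sum is a fixed polynomial in them and in $x$. So $F$ is within $O(N^{-\theta/\kappa})$ of a simple map.

\emph{Composition.} Write $f=g_q\circ\dots\circ g_0$. Approximate each component of $g_i$ as above and clip it to $[a_{i+1},b_{i+1}]$. The uniform error $e_i$ after stage $i$ satisfies $e_i\le O(N^{-\theta_i/\tilde k_i})+Me_{i-1}^{\theta_i\wedge1}$, with $e_{-1}=0$. We obtain a simple $g$ with
\[
\|g\|_\infty\le M\le D,\qquad\|g-f\|_\infty=O\Big(\sum_iN^{-\tilde\theta_i/\tilde k_i}\Big).
\]

\emph{Fitting the architecture.} Let the parameters of $g$ be bounded by $N^A$, for a fixed integer $A$. Divide each $W_j$ by $N^A$ and each $\mu_j$ by $N^{A(j+1)}$. The parameters now lie in $[-1,1]$, and the output has been divided by a fixed power of $N$. Restore it with boundedly many copies of $z\mapsto\sum_{j=1}^N\{\sigma(z)-\sigma(-z)\}=Nz$, whose weights are $\pm1$.

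Take $N=\lceil c\,n\gamma^2\rceil$, with $c>0$ so small that all widths are at most $\min_{i\in[K]}p_i$. Add identity layers and idle units to reach depth $K$ and widths $\mathbf p$. There are $O(N+K)=o(s)$ nonzero parameters, so $g\in\mathcal F$. Finally, $n\gamma^2\ge n^{\tilde k_i/(2\tilde\theta_i+\tilde k_i)}$ gives $N^{-\tilde\theta_i/\tilde k_i}=O(\gamma)$.
\end{proof}

\begin{lemma}\label{dev}
There is $H=O(s\log^2n)$ with the following property. Let $Z_g$, $g\in\mathcal F^{k-1}$, be functions of one observation such that
\[
|Z_g|\le B,\qquad|Z_g-Z_{g'}|\le B\|g-g'\|_\infty,\qquad\E Z_g^2\le B\,\E Z_g .
\]
Let $\bar Z_g$ be the average over $N$ independent copies of the observation. For $t>0$, with probability at least $1-2e^{-t}$,
\[
|\bar Z_g-\E Z_g|\le\tfrac12\E Z_g+3B\Big(\frac{H+t}N+\frac1n\Big)\qquad\text{for all }g .
\]
\end{lemma}

\begin{proof}
All widths are at most $n$. By induction, the outputs of layer $j$ are bounded by $(n+1)^j$, and they move by at most $j\delta(n+1)^j$ when every parameter moves by at most $\delta$ within $[-1,1]$. Take $1/\delta=n(K+1)(n+1)^{K+1}$. Group the networks in $\mathcal F$ by rounding their parameters down to multiples of $\delta$, and pick one network from each group. There are at most $T=(K+1)(n+1)^2$ parameters, of which at most $s$ are nonzero, so there are at most $(3T/\delta)^s$ groups. Thus $\mathcal F^{k-1}$ contains a $1/n$-net of size $e^H$ with $H=O(sK\log n)=O(s\log^2n)$.

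Apply Bernstein's inequality with $H+t$ in place of $t$, and take a union bound. With probability at least $1-2e^{-t}$, every $g$ in the net satisfies $|\bar Z_g-\E Z_g|\le\frac12\E Z_g+3B(H+t)/N$. Passing to an arbitrary $g$ costs at most $3B/n$.
\end{proof}

\subsection{Proofs of Theorems \ref{source}--\ref{main}}

Put $b=e^{-2D}/k$ and $\bar\gamma=\gamma\log^2n\ge n^{-1/2}$, and fix $t\ge1$. On $[-D,D]^k$, every coordinate of $\sm$ is at least $b$.

\begin{proof}[Proof of Theorem~\ref{source}]
Let $A(z)=\log\sum_le^{z_l}$, so that $\nabla A=\sm$. For $z\in[-D,D]^k$, $w=\sm(z)$ and any $v$ with $v_k=0$,
\begin{equation}\label{hess}
b^2\|v\|^2\le v^\top\nabla^2A(z)v=\sum_{j<l}w_jw_l(v_j-v_l)^2\le\|v\|^2 .
\end{equation}
The lower bound keeps only the terms with $l=k$. The upper bound holds for all $v$, so $\sm$ is $1$-Lipschitz. This proves the first inequality of the theorem.

Consider the excess loss
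\[
Z_g(x,y)=A(g(x))-A(\phi(x))-\{g_y(x)-\phi_y(x)\}.
\]
Its conditional mean given $X$ is $A(g)-A(\phi)-\nabla A(\phi)^\top(g-\phi)$. By Taylor's formula and \eqref{hess},
\[
\tfrac12b^2d_P^2(g,\phi)\le PZ_g\le\tfrac12d_P^2(g,\phi).
\]
Moreover, $|Z_g-Z_{g'}|\le2\|g(x)-g'(x)\|_\infty$ and $Z_\phi=0$, so $PZ_g^2\le4d_P^2(g,\phi)$. Hence Lemma~\ref{dev} applies with $B=8/b^2$ and $N=n$. Let $U=3B(H+t+1)/n$, and let $g^*$ approximate $\phi$ coordinatewise as in Lemma~\ref{approx}. With probability at least $1-2e^{-t}$,
\[
\tfrac12PZ_{\hat\phi}-U\le P_nZ_{\hat\phi}\le P_nZ_{g^*}\le\tfrac32PZ_{g^*}+U .
\]
For large $n$, both $PZ_{g^*}=O(\gamma^2)$ and $H/n=O(\gamma^2\log^3n)$ are at most $\bar\gamma^2$. Therefore
\begin{equation}\label{src}
d_P(\hat\phi,\phi)\le\zeta_1\sqrt t\,\bar\gamma ,
\end{equation}
with $\zeta_1$ depending only on $b$. Take $t=\log(3/\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{proportions} and \ref{main}]
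Here $C$ depends only on $\tilde c$, $D$ and $k$. Put $\Delta=\sqrt t\,(\bar\gamma+m^{-1/2})$. We show that $\|\hat\pi-\pi\|$ and $\cE(\hat f)$ are at most $C\Delta/c_\lambda$. Both are at most $\sqrt2$ and $c_\lambda\le1$, so we may assume $\Delta\le b/2$.

Apply Hoeffding's inequality to the $k$ label frequencies and to the $k+k^2$ entries of the fixed functions $r/\pi^\top r$ and $rr^\top$. It gives $|\hat\pi_{P,l}-\pi_{P,l}|\le\Delta$, and it bounds the last two terms of \eqref{T1} by $C\Delta$. Since $\pi_{P,l}\ge b$, both $r$ and $\hat r$ then take values in $[b/2,2/b]^k$, and pointwise
\[
\|\hat r-r\|\le C(\|\hat\phi-\phi\|+\Delta).
\]
By \eqref{src} and the Cauchy--Schwarz inequality, $Q\|\hat\phi-\phi\|\le\sqrt{\tilde c}\,d_P(\hat\phi,\phi)\le C\Delta$.

In view of Proposition~\ref{transfer}, it remains to show that $Q_m\|\hat\phi-\phi\|\le C\Delta$. For independent samples this is Hoeffding's inequality, conditionally on the source sample. Otherwise, apply Lemma~\ref{dev} to the target sample with $Z_g=\|g-\phi\|$ and $B=2D\sqrt k$:
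\[
Q_m\|\hat\phi-\phi\|\le\tfrac32Q\|\hat\phi-\phi\|+C\Big(\frac Hm+\frac tm+\frac1n\Big).
\]
Assumption~\ref{sparse} gives $H/m=o(\bar\gamma+m^{-1/2})$, while $t/m$ and $1/n$ are at most $\Delta^2\le\Delta$. So the right side is at most $C\Delta$ for large $n,m$.

The exceptional events have total probability at most $\zeta_3e^{-t}$, where $\zeta_3=2k^2+4k+4$. Take $t=\log(\zeta_3/\varepsilon)$.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}

Write $\kappa=\tilde k_{i^\star}$ and $\beta=\tilde\theta_{i^\star}$, so that $\gamma^{-\kappa/\beta}=n\gamma^2\ge1$. Let $\bar x$ denote the first $\kappa$ coordinates of $x$.

\begin{lemma}\label{interp}
Under the dimension condition of Theorem~\ref{lower}, there is $c_1>0$ with the following property. Take finitely many $z_j\in[0,1]^d$ and $\rho_j\in(0,1]$ such that the cubes $\bar z_j+[-\rho_j,\rho_j]^\kappa$ are disjoint. If $0\le v_j\le c_1\rho_j^\beta$ and $0\le\delta\le1/2$, then some $f\in\mathcal G$ has $f(z_j)=v_j-\delta$ for all $j$.
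\end{lemma}

\begin{proof}
On unit cubes, padding the outputs with zeros, take
\[
g_i(x)=\bar x/4\quad(i<i^\star),\qquad g_{i^\star}(x)=G(4^{i^\star}\bar x),\qquad g_i(x)=x_1^{\theta_i\wedge1}/4\quad(i>i^\star).
\]
The dimension condition permits the first choice. The composition is $c_2G(\bar x)^\nu$, where $\nu=\beta/\theta_{i^\star}$ and $c_2>0$ is a constant. Fix a smooth $\Psi\ge0$ supported in $(-1,1)^\kappa$ with $\Psi(0)=1$, and set
\[
G(y)=\sum_j(v_j/c_2)^{1/\nu}\,\Psi\{(y-\bar z_j)/\rho_j\}.
\]
The composition then equals $v_j$ at $z_j$. The bumps have disjoint supports and coefficients at most $(c_1/c_2)^{1/\nu}\rho_j^{\theta_{i^\star}}$, so $G$ has $\theta_{i^\star}$-H\"older norm $O(c_1^{1/\nu})$. For small $c_1$, every component of every $g_i$ is nonnegative and has norm at most $1/2$. Subtracting $\delta$ from $g_q$ leaves its norm at most $1\le M$.
\end{proof}

\paragraph{The support.}
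Choose $c'<\tilde c$ such that $A^+=\{1\le h\le c'\}$ has positive measure, and let $A^-=\{h\le1\}$. Put $J=\lceil n\gamma^2\rceil$. For a small constant $\rho$, let $\rho_j=\rho$ for $j\le k$ and $\rho_j=\rho\gamma^{1/\beta}$ for $k<j\le k+J$.

Pick points $z_j^\pm\in A^\pm$ one at a time, in increasing order of $j$. Once a point $z$ with index $j$ is picked, exclude the set $\{x:\|\bar x-\bar z\|_\infty\le2\rho_j\}$. The excluded volume never exceeds $2(k+2)(4\rho)^\kappa$. So the selection succeeds for some $\rho$ that does not depend on $n$, and the cubes required by Lemma~\ref{interp} are disjoint.

Call $S_j=\{z_j^-,z_j^+\}$ a \emph{cell}. It carries a probability measure $\nu_j$ with $\int h\,d\nu_j=1$. Set $P_X=\sum_jw_j\nu_j$, with $w_j=1/(2k)$ for $j\le k$ and $w_j=1/(2J)$ for $j>k$.

\paragraph{The family.}
Take $0<a\le1/5$ with $2a\le c_1\rho^\beta$ and $c'e^{4a}\le\tilde c$. Let $0\le\delta\le a\gamma$ and $\omega_j=\pm1$. By Lemma~\ref{interp}, there are $\phi_1,\dots,\phi_{k-1}\in\mathcal G$ such that
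\[
\phi_l=a\ \text{ on }S_l\quad(l<k),\qquad\phi_1=\delta\omega_j\ \text{ on }S_j\quad(j>k),
\]
with all other values on the cells equal to zero. This defines $P$. Each $r_l$ is constant on cells and lies in $[e^{-4a},e^{4a}]$ there. Hence $P(hr_l)=Pr_l=1$. For any positive probability vector $\pi$, the formula $Q(dx,l)=\pi_lhr_lP_X(dx)$ therefore defines a GCS pair with $dQ_X/dP_X\le c'e^{4a}\le\tilde c$.

The values of the vector $(e^{\phi_l})_{l\le k}$ on $S_1,\dots,S_k$ are $\one+(e^a-1)e_j$ for $j<k$, and $\one$, where $e_j$ is the $j$th unit vector. They form a basis that depends only on $a$ and $k$. These cells have $Q_X$-mass at least $e^{-4a}/(2k)$, so
\[
Q[(u^\top r)^2]\ge c(a,k)\sum_l(u_l/\pi_{P,l})^2\ge c(a,k)\|u\|^2\qquad(u\in\mathbb R^k)
\]
for some $c(a,k)>0$. This gives linear independence and $c_\lambda\ge c_0(a,k)>0$. Every class-conditional law charges every cell. So all these pairs lie in $\cP_{c_0}$.

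\paragraph{A testing inequality.}
Take two pairs, labelled $+$ and $-$, whose data laws are at total variation distance $V$. Suppose that on $S_j$ the difference $\eta_{Q,1}-\max_{l>1}\eta_{Q,l}$ is at least $\Gamma\ge0$ for the first pair and at most $-\Gamma$ for the second. For a data-based classifier $\tilde f$, put $T=\int I\{\tilde f=1\}\,h\,d\nu_j\in[0,1]$. Let $R_j^\pm$ be the contribution of $S_j$ to its expected excess risk. Since $dQ_X\ge e^{-4a}w_jh\,d\nu_j$ on $S_j$,
\begin{equation}\label{test}
R_j^++R_j^-\ge e^{-4a}w_j\Gamma\,\{\E_+(1-T)+\E_-T\}\ge e^{-4a}w_j\Gamma(1-V).
\end{equation}
If $\eta_Q=\sm(\pm\tau,0,\dots,0)$ on $S_j$ with $0<\tau\le1$, the gap is at least $(1-e^{-\tau})/k$, so we may take $\Gamma=\tau/(2k)$.

\paragraph{The term $\gamma$.}
Fix $a$, and take $\delta=a\gamma$ and $\pi=\pi_P$. Then $\eta_Q=\eta_P$, and $Q_X=hP_X$ does not depend on $\omega$. Flipping $\omega_j$ changes the source law only on $S_j$, by a factor in $[e^{-2\delta},e^{2\delta}]$. Pinsker's inequality gives $2V^2\le9n\delta^2w_j\le9a^2$, so $V\le1/2$. Average \eqref{test} over the other signs and sum over $j>k$. The expected excess risk, averaged over $\omega$, is at least $e^{-4a}a\gamma/(16k)$.

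\paragraph{The term $m^{-1/2}$.}
Take $\delta=0$, $\tau=am^{-1/2}$ and $\pi^\pm\propto(e^{\pm\tau}\pi_{P,1},\pi_{P,2},\dots,\pi_{P,k})$. The two source laws coincide, and $\eta_Q=\sm(\pm\tau,0,\dots,0)$ on $S_j$ for $j>k$. The ratio of the two laws $Q_X$ lies in $[e^{-2\tau},e^{2\tau}]$, so $2V^2\le9m\tau^2=9a^2$ and $V\le1/2$. Sum \eqref{test} over $j>k$. One of the two risks is at least $e^{-4a}am^{-1/2}/(16k)$. This proves (a), with $\zeta_5=ae^{-4a}/(32k)$.

\paragraph{Part (b).}
Keep $n$ and $m$ fixed and take $\delta=0$. Let $a\to0$, $\pi^+\to e_1$ and $\pi^-\to e_2$, with $\pi^\pm$ positive. Both pairs stay in $\cP$ and share their source law. Since $r\to\one$ uniformly on the cells, $V\to0$, and we may let $\Gamma\to1$ on every cell. Summing \eqref{test} over all cells shows that the two risks add up to at least $1-o(1)$. Hence $R(\cP)\ge1/2$.\qed

\subsection{A shift function for which the lower bound fails}\label{example}

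This example is not used in the proofs above. Let $k=2$, let the samples be independent, and assume the dimension condition. Put $b=e^{-2M}/2$. Let $h$ equal $1/4$, $1/2$ and $2$ at three points with distinct first coordinates, and let it exceed $2/b$ elsewhere. Call the third point $z$.

The class $\cP$ is nonempty for some $\tilde c<2$. To see this, take as source class-conditional laws two distinct, nearby, positive mass functions on the three points, each giving $h$ mean one. They must differ at $z$. Take $\pi_P=(1/2,1/2)$, and choose $\pi$ with $\pi^\top r(z)<1$. Then $h\,\pi^\top r<2$ at all three points. The log-odds are small, so they extend to a member of $\mathcal G$ by Lemma~\ref{interp}.

Now take any pair in this class. Since $\pi^\top r\ge b$ and $h\,\pi^\top r\le\tilde c<2$, the law $P_X$ is carried by the three points. Also, $Q_X(\{z\})\ge1/2$, because $h\le1/2$ at the other two. Finally, $\pi^\top r(z)\le\tilde c/2$ and $\pi_P^\top r(z)=1$ give $|r_1(z)-r_2(z)|\ge1-\tilde c/2$. So $c_\lambda$ is bounded away from zero on $\cP$.

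Estimate $r$ from the empirical frequencies and clip it to $[b,1/b]^2$. Then $\E\,P\|\hat r-r\|=O(n^{-1/2})$, and Proposition~\ref{transfer} gives $R(\cP)=O(n^{-1/2}+m^{-1/2})$. For $m=n$ this is $o(\gamma)$.

\end{document}
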